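# Synthetic Penalties and the Noise Floor of Approximate Policy Iteration for Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a linear quadratic regulator can be learned from $k$ least-squares estimates of state-action value functions, all computed from one rollout of length $\ell$, when the evaluated gains and the penalty matrices are chosen adaptively. Approximate midpoint policy iteration uses such synthetic penalties to converge faster, but it stops at the same noise floor as standard policy iteration. We show that synthetic penalties can also lower the floor, and we characterize the local asymptotic minimax excess cost exactly for every $k$. For well-conditioned systems with $n$ states and $m$ inputs, it exceeds the optimal model-based value, which has order $mn/\ell$, by a term of order exactly $mn^2/(k\ell)$, for all $1\le k\le n(n+1)/2$. Thus order $n$ value estimates are necessary and sufficient to match the model-based rate. A regression on random penalties attains this trade-off, with a leading constant that cannot be improved in general.

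## 1. Introduction

The linear quadratic regulator (LQR) is one of the few settings where model-based and model-free learning can be compared precisely. On the model-based side the picture is sharp. Fitting the dynamics by least squares and solving the Riccati equation gives an excess cost inversely proportional to the amount of data (Mania et al., 2019), and this is optimal instance by instance (Wagenmaker et al., 2021).

Value function methods instead access the data through an estimator such as least-squares temporal difference learning for state-action values, or LSTDQ (Lagoudakis and Parr, 2003). Krauth et al. (2019) bounded the sample complexity of the resulting approximate policy iteration. Tu and Recht (2019) showed that temporal difference policy evaluation can need $n$ times more data than its model-based counterpart, where $n$ is the state dimension. Recht (2019) attributed such gaps to the reduction of each transition to a scalar, while Cheikhi and Russo (2024) traced them to the large model class that the estimator implicitly fits. These comparisons concern particular algorithms. The algorithm-independent separation of Sun et al. (2019) uses a different notion of model-free access and does not treat LQR.

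Gravell, Shames and Summers (2020) introduced approximate midpoint policy iteration, which reruns LSTDQ on the same rollout with a *synthetic* penalty matrix in place of the true one. They observed faster convergence, but to the same approximately optimal gain as the standard method. This raises the question studied here:

> Can synthetic penalties lower the noise floor, and how low can it be made with $k$ value estimates?

Auxiliary rewards are common in reinforcement learning (Sutton et al., 2011; Jaderberg et al., 2017), but we know of no earlier result on this trade-off. We make the following contributions.

1. We show that standard and midpoint policy iteration have the same local limit, whose accuracy is that of a method using a single value estimate (Proposition 1).
2. We characterize the local asymptotic minimax excess cost over all adaptive methods that make $k$ calls to LSTDQ (Proposition 2), and we bound it from below explicitly for every system (Proposition 3).
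3. We give an algorithm based on random penalties (Algorithm 1 and Proposition 4). Its leading constant is sharp for $1\ll k\ll n$ (Section 6).
4. We conclude that, for well-conditioned systems, the relative gap to model-based control has order exactly $n/k$ over the entire range of $k$ (Proposition 5).

As in Tu and Recht (2019), all results are asymptotic in the rollout length at fixed dimension.

## 2. Preliminaries

| Symbol | Meaning |
|---|---|
| $\mathbb S^n$ | Real symmetric $n\times n$ matrices |
| $\langle M,N\rangle$ | $\operatorname{Tr}(M^\top N)$ |
| $\Vert M\Vert,\ \Vert M\Vert_F,\ \Vert M\Vert_*$ | Spectral, Frobenius and nuclear norms |
| $e_i$ | Standard basis vector |
| $\mathtt{DLYAP}(F,S)$ | Solution of $X=F^\top XF+S$ |
| $\Pi_KH$ | $[I\ \ K^\top]\,H\,[I\ \ K^\top]^\top$ |
| $\mathcal K(H)$ | Greedy gain $-H_{uu}^{-1}H_{ux}$ |
| $\mathcal T_\Theta(P)$ | $\Theta^\top P\Theta$ |

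Let $z_t=(x_t,u_t)\in\mathbb R^d$ with $d=n+m$. We consider the average-cost problem with stage cost $z_t^\top Qz_t$, where $Q\succ0$ is known, and dynamics
$$x_{t+1}=\Theta z_t+w_t .$$
The noise is i.i.d. centered Gaussian with known positive definite covariance. After a change of state coordinates, $w_t\sim\mathcal N(0,I)$.

The data are one rollout $\mathcal D=\{x_t,u_t\}_{t=0}^{\ell}$ from a centered Gaussian initial state. The inputs are $u_t=K^{\rm play}x_t+\eta_t$, with independent $\eta_t\sim\mathcal N(0,U)$ and $U\succ0$.

Fix a nominal system $\Theta_0=[A\ \ B]\neq0$ stabilized by $K^{\rm play}$. Unless indicated otherwise, all quantities refer to $\Theta_0$, and $\mathcal T=\mathcal T_{\Theta_0}$. Let $K^*$ and $P^*$ be the optimal gain and value matrix, and put
$$H^*=Q+\mathcal T(P^*),\qquad F=A+BK^*,\qquad X_K=\mathtt{DLYAP}((A+BK)^\top,I),\qquad X^*=X_{K^*}.$$
The excess cost of a stabilizing gain is (see Fazel et al., 2018)
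$$\mathcal L_{\Theta_0}(K)=\operatorname{Tr}\big[(K-K^*)^\top H^*_{uu}(K-K^*)X_K\big], \tag{1}$$
and it is infinite for other gains. We therefore measure gains in the norm $|G|^2=\operatorname{Tr}(G^\top H^*_{uu}GX^*)$.

Let $\Sigma\succ0$ be the stationary covariance of $z_t$ in the rollout, and put
$$C=\Theta_0\Sigma^{1/2},\qquad \Lambda=CC^\top,\qquad \bar\lambda=\frac{\operatorname{Tr}\Lambda}{n},\qquad \kappa=\frac{\|\Lambda\|}{\bar\lambda},\qquad \nu=n\Big(1+\frac1{2\bar\lambda}\Big).$$
Here $\Lambda$ is the covariance of the predictable part of the next state, so $\bar\lambda$ is an average signal-to-noise ratio.

### 2.1 Derivative of the optimal gain

We work with the nearby systems
$$\Theta_{\ell,\Delta}=\Theta_0+\ell^{-1/2}\Delta\Sigma^{-1/2},\qquad \Delta\in\mathbb R^{n\times d}.$$
Write $\Delta\Sigma^{-1/2}=[\delta A\ \ \delta B]$ and $\delta F=\delta A+\delta B K^*$. Differentiating the Riccati equation gives $\delta P=\mathtt{DLYAP}(F,\delta F^\top P^*F+F^\top P^*\delta F)$. Differentiating $Q_{ux}+Q_{uu}K^*+B^\top P^*F=0$ then gives the derivative of the optimal gain,
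$$\mathcal G(\Delta)=-(H^*_{uu})^{-1}\big(\delta B^\top P^*F+B^\top P^*\delta F+B^\top\delta P\,F\big). \tag{2}$$

For each $s>0$, formula (1) implies
$$\min\{\ell\mathcal L_{\Theta_{\ell,\Delta}}(K),s\}=\min\{|\sqrt\ell(K-K^*)-\mathcal G(\Delta)|^2,s\}+o(1), \tag{3}$$
uniformly over all $K$ and bounded $\Delta$. For bounded $\sqrt\ell(K-K^*)$ this follows by smoothness. When that quantity is large, both minima equal $s$, because $X_K\succeq I$.

In the coordinates $\Delta$, the error of ordinary least squares is asymptotically standard Gaussian. The asymptotic excess cost of certainty-equivalent control is therefore $r_{\rm MB}/\ell$, where
$$r_{\rm MB}=\sum_{i,j}|\mathcal G(e_ie_j^\top)|^2 .$$
This is our model-based benchmark.

### 2.2 Identities

For a gain $K$ and any penalty $S\in\mathbb S^d$, the estimate $H=\mathtt{LSTDQ}(\mathcal D,K,S)$ solves
$$\sum_{t<\ell}\big[z_t^\top(H-S)z_t-x_{t+1}^\top(\Pi_KH)x_{t+1}+\operatorname{Tr}(\Pi_KH)\big]z_tz_t^\top=0 .$$
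Let $\hat{\mathcal T}(P)\in\mathbb S^d$ be the least-squares coefficient in the regression of $x_{t+1}^\top Px_{t+1}-\operatorname{Tr}P$ on $z_tz_t^\top$. It is linear in $P$, and the equation above reads
$$H=S+\hat{\mathcal T}(\Pi_KH). \tag{4}$$
This interpretation of the estimator is known (Boyan, 1999; Cheikhi and Russo, 2024). One call thus reveals $\hat{\mathcal T}$ at the single matrix $\Pi_KH$, which itself depends on the data.

Let $g\in\mathbb R^d$ and $w\in\mathbb R^n$ be independent standard Gaussian vectors. Define
$$\xi_P=2w^\top PCg+w^\top Pw-\operatorname{Tr}P,\qquad \Phi(M)=\mathbb E[(g^\top Mg)gg^\top]=2M+\operatorname{Tr}(M)I,$$
and two linear operators from $\mathbb S^n$ to $\mathbb S^d$,
$$\zeta(P)=\xi_P\,\Phi^{-1}(gg^\top),\qquad \mathcal A_\Delta(P)=\Delta^\top PC+C^\top P\Delta .$$
They describe the noise and the signal in $\hat{\mathcal T}$. Since $\mathbb E[\xi_P\,w^\top\Delta g\mid g]=g^\top\mathcal A_\Delta(P)g$, we have
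$$\mathbb E[(w^\top\Delta g)\,\zeta]=\mathcal A_\Delta . \tag{5}$$

The parts of $\xi_P$ that are odd and even in $w$ are orthogonal given $g$. For orthonormal $P_i$ and polynomials $q_i(g)$ with values in a Euclidean space, this gives
$$\mathbb E\Big|\sum_i\xi_{P_i}q_i\Big|^2=\mathbb E\Big|2\sum_i(w^\top P_iCg)q_i\Big|^2+2\sum_i\mathbb E|q_i|^2 . \tag{6}$$
Every linear functional of $\zeta$ has this form with quadratic forms $q_i$, so the covariance of $\zeta$ is nonsingular.

## 3. Generic value function methods

A *$k$-call method* is a measurable, possibly randomized procedure for each rollout length. For $i=1,\dots,k$, it chooses $(K_i,S_i)$ from the earlier answers and receives $H_i=\mathtt{LSTDQ}(\mathcal D,K_i,S_i)$. It then outputs a gain $\hat K$. It has no other access to $\mathcal D$.

The penalties are unrestricted. Since only stabilizing gains have value functions, we require a compact set $\mathbb K$ of gains stabilizing $\Theta_0$ that contains $K_1,\dots,K_k$ with probability tending to one under $\Theta_{\ell,\Delta}$, for each $\Delta$.

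The *risk* is the usual local asymptotic one,
$$\mathfrak R=\sup_{s>0}\ \liminf_{\ell\to\infty}\ \sup_{\|\Delta\|_F\le s}\ \mathbb E_{\Theta_{\ell,\Delta}}\min\{\ell\mathcal L_{\Theta_{\ell,\Delta}}(\hat K),s\}.$$
Below, stochastic limits are taken along arbitrary sequences $\Theta_{\ell,\Delta_\ell}$ with $\Delta_\ell\to\Delta$.

### 3.1 Gaussian limit

Define the normalized error operator
$$\mathcal E_\ell(P)=\sqrt\ell\,\Sigma^{1/2}\big(\hat{\mathcal T}(P)-\mathcal T(P)\big)\Sigma^{1/2}.$$
A method may depend discontinuously on its answers, so convergence of $\mathcal E_\ell$ in distribution would not suffice for a lower bound.

**Lemma 1.** *$\mathcal E_\ell$ converges in total variation to $\mathcal A_\Delta+\mathcal Z$, where $\mathcal Z$ is centered Gaussian with the covariance of $\zeta$.*

**Proof.** Put $g_t=\Sigma^{-1/2}z_t$ and $\Phi_\ell(M)=\ell^{-1}\sum_t(g_t^\top Mg_t)g_tg_t^\top$. Substituting the dynamics gives $\mathcal E_\ell=\mathcal A_\Delta+o(1)+\Phi_\ell^{-1}Y_\ell$, with a deterministic $o(1)$ term and
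$$Y_\ell(P)=\ell^{-1/2}\sum_t\big(2w_t^\top P\Theta_{\ell,\Delta_\ell}z_t+w_t^\top Pw_t-\operatorname{Tr}P\big)g_tg_t^\top .$$
It suffices to treat $\Phi_\ell^{-1}Y_\ell$.

The Gaussian vectors $y_t=(g_t,w_t)$ satisfy $\|\operatorname{Cov}(y_s,y_t)\|\le c\rho^{|s-t|}$ for some $\rho<1$, uniformly for large $\ell$. By Wick's formula, time averages of polynomials in $y_t$ have variance $O(1/\ell)$. Hence $\Phi_\ell\to\Phi$ in $L^2$, and the martingale central limit theorem gives $\Phi_\ell^{-1}Y_\ell\to\mathcal Z$ in distribution.

We strengthen this by Gaussian integration by parts, as in Nourdin and Poly (2013) and Bally and Caramellino (2014). The entries of $Y_\ell$ and $\Phi_\ell$ are polynomials of degree at most four in the standard Gaussian vector $\omega$ generating the rollout, and they are bounded in $L^2$. Let $\mathsf L$ be the Ornstein–Uhlenbeck operator. For such a polynomial $p$, hypercontractivity bounds the $L^q$ norms of $p$, $\|\nabla p\|$, $\|\nabla^2p\|_F$ and $\mathsf Lp$ by $c_q\|p\|_{L^2}$, independently of the dimension of $\omega$. In particular $\nabla\Phi_\ell\to0$ in every $L^q$.

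Write $Y_\ell=\ell^{-1/2}\sum_tp_\ell(y_t)$. The Gram matrix of the gradients of its entries is
$$\ell^{-1}\sum_{s,t}p_\ell'(y_s)\operatorname{Cov}(y_s,y_t)\,p_\ell'(y_t)^\top .$$
By Wick's formula, the terms indexed by $(s,t)$ and $(s',t')$ have covariance at most
$$c\rho^{|s-t|+|s'-t'|+\operatorname{dist}(\{s,t\},\{s',t'\})},$$
so the entries of this matrix have variance $O(1/\ell)$. By the Gaussian Poincaré inequality its mean dominates $\operatorname{Cov}(Y_\ell)$, which has a nonsingular limit.

Let $\tilde Y=h(\Phi_\ell)Y_\ell$, where $h$ is smooth, compactly supported and equal to inversion near $\Phi$. With probability tending to one, $\tilde Y=\Phi_\ell^{-1}Y_\ell$ and the gradient Gram matrix $\Upsilon$ of $\tilde Y$ lies in a fixed compact set of positive definite matrices. Take a smooth cutoff $0\le\chi\le1$ that equals one on this set and has compact support in the positive definite cone.

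With $v_i=\chi(\Upsilon)\sum_j(\Upsilon^{-1})_{ij}\nabla\tilde Y_j$, every test function $\varphi$ satisfies
$$\big|\mathbb E[\chi(\Upsilon)\,\partial_i\varphi(\tilde Y)]\big|=\big|\mathbb E[\varphi(\tilde Y)(\omega^\top v_i-\operatorname{div}v_i)]\big|\le c\|\varphi\|_\infty ,$$
by the chain rule and the moment bounds. So the laws of $\tilde Y$ weighted by $\chi(\Upsilon)$ have densities of uniformly bounded variation. Being tight, these densities are relatively compact in $L^1$. Their only possible limit is the density of $\mathcal Z$. ∎

In particular, with probability tending to one, (4) is uniquely solvable for all $K\in\mathbb K$.

A *linear rule of width at most $k$* is a map
$$\Psi(\mathcal E)=\sum_{i=1}^k\Psi_i(\mathcal E(P_i)),$$
with $P_i\in\mathbb S^n$ and linear maps $\Psi_i:\mathbb S^d\to\mathbb R^{m\times n}$. It is *unbiased* if $\Psi(\mathcal A_\Delta)=\mathcal G(\Delta)$ for all $\Delta$. For an unbiased rule, (3) and Lemma 1 give
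$$\sqrt\ell(\hat K-K^*)=\Psi(\mathcal E_\ell)+o_P(1)\quad\Longrightarrow\quad\mathfrak R=\mathbb E|\Psi(\zeta)|^2 . \tag{7}$$

### 3.2 Standard and midpoint policy iteration

Define the empirical Riccati operator and its derivative,
$$f(H)=Q+\hat{\mathcal T}(\Pi_{\mathcal K(H)}H)-H,\qquad f'(H)=\hat{\mathcal T}\Pi_{\mathcal K(H)}-I .$$
By (4), the standard update $H^N=\mathtt{LSTDQ}(\mathcal D,\mathcal K(H),Q)$ equals $H-f'(H)^{-1}f(H)$.

After its initial step, the offline midpoint method of Gravell et al. (2020) computes
$$H^M=\tfrac12(H+H^N),\qquad S=\operatorname{diag}(\Pi_{\mathcal K(H)}H,0)-H+Q,$$
$$H^+=\mathtt{LSTDQ}(\mathcal D,\mathcal K(H^M),S)+Q-S .$$
Substituting in (4) gives $H^+=H-f'(H^M)^{-1}f(H)$.

**Proposition 1.** *There is a closed ball $\mathcal B$ around $H^*$ such that, with probability tending to one, both iterations converge from every point of $\mathcal B$ to the unique zero $\hat H$ of $f$ in $\mathcal B$. The risk of $\mathcal K(\hat H)$ is $r_{\rm PI}=\mathbb E|\Psi_{\rm PI}(\zeta)|^2$, where*
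$$\Psi_{\rm PI}(\mathcal E)=-(H^*_{uu})^{-1}(\delta H_{ux}+\delta H_{uu}K^*),\qquad \delta H=(I-\mathcal T\Pi_{K^*})^{-1}\big(\Sigma^{-1/2}\mathcal E(P^*)\Sigma^{-1/2}\big).$$
*This rule is unbiased and has width one.*

**Proof.** Since $F$ is stable, $I-\mathcal T\Pi_{K^*}$ is invertible. Take $\mathcal B$ small, and then $\hat{\mathcal T}$ close to $\mathcal T$. For every fixed $H'\in\mathcal B$, the map $H\mapsto H-f'(H')^{-1}f(H)$ is $\frac12$-Lipschitz on $\mathcal B$ and moves $H^*$ by at most half the radius.

These maps therefore preserve $\mathcal B$, and their common fixed point is the unique zero of $f$ there. Midpoints stay in $\mathcal B$ by convexity, so both iterations converge.

The implicit function theorem gives the expansion in (7) with $\Psi_{\rm PI}$. If $\hat{\mathcal T}=\mathcal T_\Theta$ with $\Theta$ near $\Theta_0$, then $\mathcal K(\hat H)$ is optimal for $\Theta$. Differentiating in $\Theta$ proves unbiasedness. ∎

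However many calls these iterations make, their limit depends to first order only on $\hat{\mathcal T}(P^*)$.

## 4. Exact minimax risk

Define
$$r_k=\min\big\{\mathbb E|\Psi(\zeta)|^2:\ \Psi\text{ is unbiased and has width at most }k\big\}.$$
The width of $\Psi$ is the rank of the two-factor tensor $\sum_iP_i\otimes\Psi_i$, so the feasible set is closed. It contains $\Psi_{\rm PI}$, and the objective is positive definite, so the minimum exists.

For linear observations of a Gaussian vector, adaptivity does not help on average (Wasilkowski and Woźniakowski, 1984). The answers (4) are nonlinear in $\hat{\mathcal T}$, and nearly collinear queries might amplify the nonlinearity. We rule this out by computing the posterior exactly.

**Proposition 2.** *The smallest risk of a $k$-call method is $r_k$.*

**Proof.** *Attainment.* Take an optimal rule $\Psi$. Evaluate $K^*$ with the penalties $S_i=\operatorname{diag}(P_i-F^\top P_iF,0)$. By (4), $\hat P_i=\Pi_{K^*}H_i$ tends to $P_i$ in probability, and $H_i-S_i=\hat{\mathcal T}(\hat P_i)$. The method can therefore output
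$$\hat K=K^*+\ell^{-1/2}\sum_i\Psi_i(\mathcal E_\ell(\hat P_i)),$$
which has risk $r_k$ by (7). This method knows the center $\Theta_0$, as the local definition permits. Algorithm 1 will not need it.

*Reduction to Gaussian data.* Consider any $k$-call method. Changing it on an event of vanishing probability, assume that its evaluated gains always lie in $\mathbb K$. We condition on its random seed; all estimates below are uniform in the seed.

Give $\Delta$ independent $\mathcal N(0,\tau^2)$ entries. Let $\mathcal E=\mathcal A_\Delta+\mathcal Z$ with $\mathcal Z$ independent of $\Delta$, and answer the calls by (4) with $\hat{\mathcal T}$ replaced by
$$\mathcal U=\mathcal T+\ell^{-1/2}\Sigma^{-1/2}\mathcal E(\cdot)\Sigma^{-1/2}.$$
Stop the method if a call is singular, which has vanishing probability. By Lemma 1, (3) and dominated convergence, for $s'\ge s$,
$$\mathfrak R\ge\liminf_{\ell}\ \mathbb E\min\{|\sqrt\ell(\hat K-K^*)-\mathcal G(\Delta)|^2,s\}-s\,\mathbb P(\|\Delta\|_F>s'), \tag{8}$$
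where the expectation is taken in this Gaussian experiment.

*The posterior.* Put $\hat P_i=\Pi_{K_i}H_i$ and $V_i=\operatorname{span}(\hat P_1,\dots,\hat P_i)$. Let $\mathbb A_i$ be the affine space of operators satisfying $\mathcal U(\hat P_j)=H_j-S_j$ for all $j\le i$. We claim that, given the first $i$ answers, $\mathcal U$ has a density on $\mathbb A_i$ proportional to its Gaussian prior density times
$$\prod_{j\le i:\ \hat P_j\notin V_{j-1}}\big|\det(I-\mathcal U\Pi_{K_j})\big| . \tag{9}$$

Assume the claim for $i-1$ and condition on those answers, so that $K_i$ and $S_i$ are fixed. The polynomial $\det(I-\mathcal U\Pi_{K_i})$ either vanishes on all of $\mathbb A_{i-1}$, in which case the method stops, or it vanishes only on a null set. Off this set the answer is $H_i=(I-\mathcal U\Pi_{K_i})^{-1}S_i$.

If $\hat P_i\in V_{i-1}$ for some $\mathcal U\in\mathbb A_{i-1}$, then the same $H_i$ solves (4) throughout $\mathbb A_{i-1}$. The answer is then almost surely constant, and the posterior is unchanged.

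Otherwise the component $p$ of $\hat P_i$ orthogonal to $V_{i-1}$ is never zero. Directions $\delta\mathcal U$ along $\mathbb A_{i-1}$ vanish on $V_{i-1}$, so the derivative of the answer is
$$\delta\mathcal U\mapsto(I-\mathcal U\Pi_{K_i})^{-1}\delta\mathcal U(p).$$
This map is onto, with normal Jacobian $\|p\|_F^{d'}/|\det(I-\mathcal U\Pi_{K_i})|$, where $d'=d(d+1)/2$. The level set of the answer is $\mathbb A_i$ with the singular operators removed, and $p$ is constant on it. The coarea formula now gives (9).

*Removing the determinants.* Let $\pi_0$ be the Gaussian law of $\mathcal E$ conditioned on $\mathcal U\in\mathbb A_k$, with $V_k$ treated as fixed. Divide each factor in (9) by the constant $|\det(I-\mathcal T\Pi_{K_j})|$ and call the product $\vartheta$. Since $(I-\mathcal T\Pi_K)^{-1}$ is bounded on $\mathbb K$,
$$|\vartheta-1|\le(1+c\ell^{-1/2}\|\mathcal E\|)^{kd'}-1 .$$
The covariance of $\pi_0$ is dominated by the prior covariance. Its mean is a projection of the realized $\mathcal E$, orthogonal in the inner product given by the inverse prior covariance. Therefore $\mathbb E\int|\vartheta-1|\,d\pi_0=O(\ell^{-1/2})$, and the expected total variation distance between the posterior and $\pi_0$ tends to zero.

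*The Bayes risk.* The answers are functions of $\mathcal E$. Up to a vanishing error, the posterior of $\mathcal G(\Delta)$ is therefore its Gaussian conditional law given the restriction of $\mathcal E$ to a fixed subspace of dimension at most $k$. The conditional mean is a linear rule of width at most $k$. The total conditional variance does not depend on the observed values, so it is at least
$$r_k(\tau)=\min_{\text{width}(\Psi)\le k}\Big\{\mathbb E|\Psi(\zeta)|^2+\tau^2\sum_{i,j}\big|\Psi(\mathcal A_{e_ie_j^\top})-\mathcal G(e_ie_j^\top)\big|^2\Big\}.$$
It is also at most the prior variance $\tau^2r_{\rm MB}$.

For a centered Gaussian vector $Y$ and any fixed $y$, the inequality of Anderson (1955) and a fourth-moment bound give
$$\mathbb E\min\{|Y-y|^2,s\}\ge\mathbb E\min\{|Y|^2,s\}\ge\mathbb E|Y|^2-3(\mathbb E|Y|^2)^2/s .$$
Apply this in (8), and let $s'\to\infty$ and then $s\to\infty$. We obtain $\mathfrak R\ge r_k(\tau)$.

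Finally, $r_k(\tau)\le r_k$, so the minimizers stay bounded and their bias vanishes as $\tau\to\infty$. Any limit point is unbiased and has width at most $k$. Hence $r_k(\tau)\to r_k$. ∎

To bound $r_k$ explicitly, let $\Xi=[-K^*\ \ I]\,\Sigma\,[-K^*\ \ I]^\top$ be the stationary covariance of $u_t-K^*x_t$, and define
$$\Gamma=\operatorname{Tr}\big((H^*_{uu})^{-1}\Xi^{-1}\big)\,\big\|P^*F(X^*)^{1/2}\big\|_*^2,$$
$$\mu=\|\Lambda\|+2\big\|\Theta_0\Sigma\,[-K^*\ \ I]^\top\Xi^{-1/2}\big\|^2\le3\|\Lambda\| .$$
The proof uses the perturbations with $\delta F=0$ of Simchowitz and Foster (2020). A nuclear norm arises from a limited number of measurements in a similar way in Gill and Massar (2000).

**Proposition 3.** *For every $k\ge1$,*
$$r_k\ \ge\ \max\Big\{r_{\rm MB},\frac\Gamma k\Big\}+\frac{\Gamma}{2\mu k}.$$

**Proof.** Let $\Psi$ be unbiased with width at most $k$. We may take its matrices $P_i$ orthonormal, dropping redundant ones. Then $\Psi(\zeta)=\sum_i\xi_{P_i}q_i(g)$ with gain-valued quadratic forms $q_i$. Put $\psi=2\sum_i(w^\top P_iCg)q_i$. By (5) and (6),
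$$\mathbb E[(w^\top\Delta g)\psi]=\mathcal G(\Delta),\qquad \mathbb E|\Psi(\zeta)|^2=\mathbb E|\psi|^2+2\sum_i\mathbb E|q_i|^2 . \tag{10}$$
The variables $w_ig_j$ are orthonormal, so Bessel's inequality gives $\mathbb E|\psi|^2\ge r_{\rm MB}$.

Choose $D$ with $DD^\top=\Xi$ and $D^\top H^*_{uu}D=\operatorname{diag}(h_1,\dots,h_m)$. For a gain $G$, put $G^{(j)}=h_j^{1/2}(X^*)^{1/2}G^\top D^{-\top}e_j$, so that $|G|^2=\sum_j\|G^{(j)}\|^2$.

The vectors $a_j=\Sigma^{1/2}[-K^*\ \ I]^\top D^{-\top}e_j$ are orthonormal. For $\Delta=ba_j^\top$ with $b\in\mathbb R^n$ we have $\delta F=0$, so (2) gives
$$\mathcal G(ba_j^\top)^{(j)}=R_jb,\qquad R_j=-h_j^{-1/2}(X^*)^{1/2}F^\top P^*,\qquad \sum_j\|R_j\|_*^2=\Gamma .$$

Now $\psi^{(j)}=L_j(g)w$, where
$$L_j(g)=2\sum_iq_i^{(j)}(g)\,(P_iCg)^\top$$
has rank at most $k$. The first identity in (10) says that $R_j=\mathbb E[(a_j^\top g)L_j(g)]$. Since $\|L_j\|_*\le\sqrt k\|L_j\|_F$, Cauchy–Schwarz gives $\|R_j\|_*^2\le k\,\mathbb E\|L_j\|_F^2$. Summing over $j$ yields $\mathbb E|\psi|^2\ge\Gamma/k$.

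We can also bound $\|L_j\|_*$ term by term. We have
$$\mathbb E\big[(a_j^\top g)^2\|P_iCg\|^2\big]=\operatorname{Tr}(P_i\Lambda P_i)+2\|P_iCa_j\|^2\le\mu ,$$
so Cauchy–Schwarz gives $\|R_j\|_*^2\le4k\mu\sum_i\mathbb E\|q_i^{(j)}\|^2$. Summing over $j$ yields $2\sum_i\mathbb E|q_i|^2\ge\Gamma/(2\mu k)$. Inserting the three bounds in (10) finishes the proof. ∎

## 5. Synthetic penalty regression

We now approach this bound without knowledge of $\Theta_0$. The exact value matrices for different penalties all come from the same $\Theta$, and we enforce this consistency among their estimates. The sign of $\Theta$ cannot be recovered, but it affects neither $\Sigma$ nor the optimal gain.

### 5.1 Pilot estimation

Call $(Z+Z^\top)/\sqrt{2n}$ a *GOE matrix* when $Z$ is $n\times n$ standard Gaussian. Suppose that $\Theta_0$ has rank $n$, as it does whenever $(A,B)$ is controllable or $A$ is invertible. Three calls then give a rough estimate by simultaneous diagonalization, a classical device (see Leurgans et al., 1993).

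Evaluate $K^{\rm play}$ with three penalties that vanish outside the state block. Take the first state block to be $I$, and the other two to be independent GOE matrices. By (4) and Lemma 1, the pairs $(\Pi_{K^{\rm play}}H_i,\,H_i-S_i)$ lie within $O_P(\ell^{-1/2})$ of exact pairs $(P_i^0,T_i)$ with $T_i=\Theta_0^\top P_i^0\Theta_0$. Here $P_1^0\succ0$, and $(P_2^0,P_3^0)$ has a density. Consider the following steps.

1. Choose $R$ with $R^\top P_1^0R=I$ and $R^\top P_2^0R$ diagonal and increasing.
2. Factor $T_1=Y^\top Y$ with $Y\in\mathbb R^{n\times d}$, using the $n$ leading eigenpairs. Multiply $Y$ on the left by an orthogonal matrix so that $Y^{\dagger\top}T_2Y^\dagger$ is diagonal and increasing.
3. Change the signs of rows of $Y$ so that the first rows of $Y^{\dagger\top}T_3Y^\dagger$ and $R^\top P_3^0R$ agree in sign. Return $RY$.

With exact pairs, $Y=OR^{-1}\Theta_0$ for some orthogonal $O$, and $Y^{\dagger\top}T_iY^\dagger=O(R^\top P_i^0R)O^\top$. Almost surely the diagonal entries in step 1 are distinct, so step 2 makes $O$ a diagonal sign matrix. Almost surely the first row of $R^\top P_3^0R$ has no zero entry, so step 3 makes $O=\pm I$.

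Up to its overall sign, the output is a smooth function of the pairs near their exact values. Applying the steps to the estimated pairs therefore gives a pilot
$$\tilde\Theta=\pm\Theta_0+O_P(\ell^{-1/2}).$$

### 5.2 Derivation of synthetic penalty regression

The pilot lets us choose penalties whose value matrices are close to prescribed matrices $P_1,\dots,P_k$. In the limit we then observe $\mathcal E(P_i)=\mathcal A_\Delta(P_i)+\mathcal Z(P_i)$. The least-squares estimate of $\Delta$ is
$$\hat\Delta(\mathcal E)=\mathcal J^{-1}\Big(2\sum_iP_iC\,\mathcal E(P_i)\Big),\qquad \mathcal J(\Delta)=2\sum_iP_iC\,\mathcal A_\Delta(P_i). \tag{11}$$
Whenever $\mathcal J$ is invertible, $\mathcal G\circ\hat\Delta$ is an unbiased rule of width at most $k$. Algorithm 1 implements it with random $P_i$. If one of its steps is undefined, it returns $K^{\rm play}$.

**Algorithm 1: Synthetic penalty regression**

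*Input:* penalty $Q$, gain $K^{\rm play}$, exploration covariance $U$, number $k$.

1. Compute the pilot $\tilde\Theta=[\tilde A\ \ \tilde B]$ with three calls. Put $\tilde F=\tilde A+\tilde BK^{\rm play}$, and let $\tilde\Sigma$ be the stationary covariance of $z_t$ under $\tilde\Theta$.
2. Draw independent GOE matrices $P_1,\dots,P_k$, and put $S_i=\operatorname{diag}(P_i-\tilde F^\top P_i\tilde F,0)$.
3. Compute $H_i=\mathtt{LSTDQ}(\mathcal D,K^{\rm play},S_i)$ and $\hat P_i=\Pi_{K^{\rm play}}H_i$.
4. Find the matrix $E\in\mathbb R^{n\times d}$ minimizing
$$\sum_i\big\|\tilde\Sigma^{1/2}\big(H_i-S_i-\tilde\Theta^\top\hat P_i\tilde\Theta-E^\top\hat P_i\tilde\Theta-\tilde\Theta^\top\hat P_iE\big)\tilde\Sigma^{1/2}\big\|_F^2 .$$

*Output:* the optimal gain for $\tilde\Theta+E$.

**Proposition 4.** *There is a universal constant $c_0$ with the following property. Let $0<\delta<1$ and suppose that*
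$$\varepsilon=\frac{c_0\kappa}{\delta}\Big(\frac1{\sqrt k}+\frac{\sqrt k}{n}\Big)\le1 .$$
*With probability at least $1-\delta$ over $P_1,\dots,P_k$, the operator $\mathcal J$ is invertible and*
$$r_k\le\mathbb E\big|\mathcal G(\hat\Delta(\zeta))\big|^2\le r_{\rm MB}\Big[1+(1+\varepsilon)\frac\nu k+\min\Big\{\frac{4\nu}k,\frac{c_0\kappa}{\delta}\Big\}\Big].$$
*If $\Theta_0$ has rank $n$, the middle expression is the risk of Algorithm 1 given its random draws. The algorithm makes $k+3$ calls.*

**Proof.** *Risk of the algorithm.* Suppose $\mathcal J$ is invertible. Reversing the sign of $\tilde\Theta$ does not change the output, so write $\tilde\Theta=\Theta_{\ell,\tilde\Delta}$ with $\tilde\Delta=O_P(1)$. Write also $\tilde\Theta+E=\Theta_{\ell,\Delta'}$. After multiplication by $\sqrt\ell$, the $i$th residual in step 4 is an affine function of $\Delta'$ whose coefficients differ by $o_P(1)$ from those of $\mathcal E_\ell(P_i)-\mathcal A_{\Delta'}(P_i)$. The minimizer is thus $\hat\Delta(\mathcal E_\ell)+o_P(1)$, and (7) applies.

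*Variance for fixed $P_i$.* Fix $R\in\mathbb R^{n\times d}$ with $\|R\|_F=1$. Put $N_i=\mathcal A_{\mathcal J^{-1}R}(P_i)$ and $M_i=\Phi^{-1}N_i$. Then
$$\langle R,\hat\Delta(\zeta)\rangle=\sum_i(g^\top M_ig)\xi_{P_i},\qquad 2\sum_iP_iCN_i=R,\qquad \sum_i\|N_i\|_F^2=\langle R,\mathcal J^{-1}R\rangle .$$
Wick's formula gives $\mathbb E\langle R,\hat\Delta(\zeta)\rangle^2=\|2\sum_iP_iCN_i\|_F^2+v_1+v_2=1+v_1+v_2$, where
$$v_1=\sum_{i,j}\Big[8\operatorname{Tr}(P_i\Lambda P_j)\langle M_i,M_j\rangle+2\langle P_i,P_j\rangle\langle M_i,N_j\rangle\Big],\qquad v_2=16\sum_{i,j}\langle P_iCM_j,P_jCM_i\rangle .$$

Let $\Omega$ be the Gram matrix with entries $\operatorname{Tr}(P_i(2\Lambda+I)P_j)$. Since $\Phi\succeq2I$, we have $v_1\le\|\Omega\|\sum_i\|N_i\|_F^2$.

The sum in $v_2$ is the inner product of the tensor $\sum_i(P_iC)_{ab}(M_i)_{ce}$ with the same tensor after exchanging $b$ and $c$. Hence $v_2\le2v_1$. We also have
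$$v_2\le16\sum_{i,j}\|P_iCM_j\|_F^2\le4\|\Lambda\|\sum_i\|P_i\|^2\sum_j\|N_j\|_F^2 .$$
These bounds hold for every unit $R$, so they bound the covariance of $\hat\Delta(\zeta)$. Therefore
$$\frac{\mathbb E|\mathcal G(\hat\Delta(\zeta))|^2}{r_{\rm MB}}\le1+\frac{\|\Omega\|+\min\{2\|\Omega\|,\ 4\|\Lambda\|\sum_i\|P_i\|^2\}}{\lambda_{\min}(\mathcal J)} . \tag{12}$$

*The denominator.* Below, $c$ denotes universal constants. A GOE matrix satisfies $\mathbb E\|P\|^{2n}\le c^{2n}$ and $\mathbb E[PYP]=(\operatorname{Tr}(Y)I+Y^\top)/n$. The latter gives
$$\langle\Delta,\mathbb E\mathcal J\Delta\rangle=\frac{2k}n\Big(\operatorname{Tr}\Lambda\,\|\Delta\|_F^2+\|C^\top\Delta\|_F^2+\|C\Delta^\top\|_F^2+\langle C,\Delta\rangle^2\Big)\ge2k\bar\lambda\|\Delta\|_F^2 .$$

Let $P'=(P_i')$ be an independent copy of $P=(P_i)$. For any bilinear map $b$, Jensen's inequality and the rotation to $(P\pm P')/\sqrt2$ give $\mathbb E\|b(P,P)-\mathbb Eb(P,P)\|\le2\,\mathbb E\|b(P,P')\|$. Since
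$$\mathcal J(\Delta)=2\sum_iP_i\Lambda P_i\Delta+2\sum_iP_i(C\Delta^\top)P_iC,$$
it follows that
$$\mathbb E\|\mathcal J-\mathbb E\mathcal J\|\le4\,\mathbb E\Big\|\sum_iP_i\Lambda P_i'\Big\|+4\|\Lambda\|\,\mathbb E\Big\|\sum_iP_i\otimes P_i'\Big\| .$$

Condition on $P'$ and put $\sigma^2=\sum_i\|P_i'\|^2$. For unit vectors $x$ and $y$, the variable $x^\top\sum_iP_i\Lambda P_i'y$ is centered Gaussian with variance at most $2\|\Lambda\|^2\sigma^2/n$. Taking the maximum over two $\frac14$-nets of size at most $9^n$ bounds the first expected norm by $c\|\Lambda\|\sigma$.

For the second norm we use a moment comparison in the manner of Pisier (2014). By Wick's formula, the expected trace of every product of the $P_i$ is nonnegative. Expanding the power therefore gives
$$\mathbb E\operatorname{Tr}\Big(\sum_iP_i\otimes P_i'\Big)^{2n}\le n\,\mathbb E\operatorname{Tr}\Big(\sum_i\|P_i'\|P_i\Big)^{2n}\le n^2(c\sigma)^{2n},$$
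because $\sum_i\|P_i'\|P_i$ is distributed as $\sigma P_1$. So the second expected norm is at most $c\sigma$.

Since $\mathbb E\sigma^2\le ck$, Markov's inequality shows that, with probability at least $1-2\delta/3$,
$$\lambda_{\min}(\mathcal J)\ge2k\bar\lambda\Big(1-\frac{c\kappa}{\delta\sqrt k}\Big),\qquad \sum_i\|P_i\|^2\le\frac{ck}\delta .$$

*The numerator.* We use the inequality of Gordon (1985) together with Gaussian concentration. If $k$ i.i.d. centered Gaussian vectors have a covariance with trace $t_1$ and norm at most $t_2$, then their Gram matrix has norm at most $(\sqrt{t_1}+\sqrt{t_2}(\sqrt k+y))^2$ with probability at least $1-e^{-y^2/2}$.

For the vectors $(2\Lambda+I)^{1/2}P_i$ we may take $t_1=(n+1)(2\bar\lambda+1)$ and $t_2=2\kappa(2\bar\lambda+1)/n$. So, with probability at least $1-\delta/3$,
$$\|\Omega\|\le(n+1)(2\bar\lambda+1)\Big(1+\frac{c\sqrt{\kappa k}}{\delta n}\Big)^2 .$$

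For $c_0$ large enough, these bounds give $\|\Omega\|/\lambda_{\min}(\mathcal J)\le(1+\varepsilon)\nu/k$ and $4\|\Lambda\|\sum_i\|P_i\|^2/\lambda_{\min}(\mathcal J)\le c_0\kappa/\delta$. Substituting in (12) finishes the proof. ∎

We now combine the bounds. Call the problem *$\beta$-conditioned* if
$$\|\Theta_0\|,\ \|Q^{\pm1}\|,\ \|P^*\|,\ \|\Sigma^{\pm1}\|\le\beta\qquad\text{and}\qquad\|F\|_F^2\ge n/\beta .$$
The last condition excludes optimal closed loops that annihilate almost all of the state in one step.

Such problems exist in all dimensions. For example, take $Q=I$, $U=I$, $K^{\rm play}=0$, any $B$ with $\|B\|\le1$, and any $A$ with singular values in $[0.1,0.9]$. Then $P^*\preceq\mathtt{DLYAP}(A,I)$ and $F=(I+BB^\top P^*)^{-1}A$, so $\beta$ can be taken universal.

**Proposition 5.** *For a $\beta$-conditioned problem and every $1\le k\le n(n+1)/2$,*
$$r_{\rm MB}\asymp mn,\qquad r_{\rm PI}\asymp mn^2,\qquad r_k-r_{\rm MB}\asymp\frac{mn^2}{k},$$
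*with implied constants depending only on $\beta$.*

**Proof.** We have $P^*-F^\top P^*F=\Pi_{K^*}Q\succeq(I+K^{*\top}K^*)/\beta$. Hence $K^*$ is bounded and $\|F^t\|^2\le\beta^2(1-\beta^{-2})^t$. It follows that $P^*$, $X^*$, $H^*_{uu}$, $\Xi$ and their inverses are bounded. The maps $\mathcal G$ and $(I-\mathcal T\Pi_{K^*})^{-1}$ are bounded as operators for the Frobenius norm. The condition on $F$ gives $\bar\lambda\gtrsim1$, so $\kappa\lesssim1$, $\mu\lesssim1$ and $\nu\asymp n$.

Since $\mathcal G$ has rank at most $mn$, we have $r_{\rm MB}\lesssim mn$. With $R_j$ as in the proof of Proposition 3, $r_{\rm MB}\ge\sum_j\|R_j\|_F^2\gtrsim mn$. Also $\|R_j\|_*\ge\|R_j\|_F^2/\|R_j\|\gtrsim n$, so $\Gamma\gtrsim mn^2$. Proposition 3 gives the lower bounds on $r_k-r_{\rm MB}$ and on $r_{\rm PI}\ge r_1$.

For $\|N\|_F=1$, Cauchy–Schwarz and hypercontractivity give $\mathbb E\langle N,\zeta(P^*)\rangle^2\lesssim\mathbb E\xi_{P^*}^2\lesssim n$. The rule $\Psi_{\rm PI}$ applies a bounded map of rank at most $mn$ to $\zeta(P^*)$. Thus $r_1\le r_{\rm PI}\lesssim mn^2$.

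Proposition 4 with $\delta=\frac12$ gives $r_k-r_{\rm MB}\lesssim mn^2/k$ for $k_0\le k\le n^2/k_0$, where the integer $k_0$ depends only on $\beta$. If $k<k_0$ or $n<k_0$, then $k\le k_0^2$, and $r_k\le r_1$ suffices. In the remaining case $n\ge k_0$ and $n^2/k_0<k\le n^2$, and we use $r_k\le r_{\lfloor n^2/k_0\rfloor}$. ∎

No linear rule has width greater than $n(n+1)/2$. Further calls therefore do not help, and a relative gap of order $1/n$ always remains.

## 6. Representative example

The constants can be computed for a stable plant with weak actuation. Take $A=aI$ with $0<a<1$, nominal $B=0$, $Q=I$, $U=I$ and $K^{\rm play}=0$. With $p=1/(1-a^2)$ and $\lambda=a^2p$, we find
$$P^*=X^*=pI,\qquad \Lambda=\lambda I,\qquad \mu=\lambda,\qquad \kappa=1,\qquad r_{\rm MB}=mna^2p^3,\qquad \Gamma=n\,r_{\rm MB}.$$

Proposition 3 gives $r_k\ge(\nu/k)\,r_{\rm MB}$. Proposition 4 gives risk at most $(1+o(1))(\nu/k)\,r_{\rm MB}$ when $k\to\infty$ and $k/n\to0$. In this regime Algorithm 1 is optimal including its leading constant. Both bounds are continuous in $(A,B)$, so the same conclusion holds for controllable systems sufficiently close to this one.

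The example also admits a simple rule. Suppose $k$ divides $n$, split the state into $k$ equal blocks, and let $P_i$ project onto block $i$. The rule
$$\Psi(\mathcal E)=-\sqrt p\,\sum_i\mathcal E(P_i)_{ux}P_i$$
is unbiased by (2), and for $k=1$ it equals $\Psi_{\rm PI}$.

For $l$ in block $i$, entry $(j,l)$ of $\Psi(\zeta)$ is $-\frac12\sqrt p\,\xi_{P_i}g_{n+j}g_l$. Its variance is $p\,[\lambda(n/k+2)+n/(2k)]$. Summing over entries gives
$$\frac\nu k\ \le\ \frac{r_k}{r_{\rm MB}}\ \le\ \frac\nu k+2,\qquad \frac{r_{\rm PI}}{r_{\rm MB}}=\nu+2 .$$
For $n=100$ and $a^2=\frac12$ we have $\nu=150$, and these formulas give the following values.

| Method | Risk divided by $r_{\rm MB}$ |
|---|---|
| Limit of standard or midpoint policy iteration | 152 |
| Best method with 1 call | between 150 and 152 |
| Best method with 10 calls | between 15 and 17 |
| Best method with 100 calls | between 1.5 and 3.5 |

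## 7. Conclusions and future work

Synthetic penalties can improve accuracy as well as speed of convergence. For well-conditioned systems and $k\le n$, fitting $k$ well-chosen value functions to one rollout is worth as much, up to constants, as running policy iteration on a rollout $k$ times longer. No $k$-call method does better.

Algorithm 1 ends by fitting a model to its value estimates. Its role is to establish how much information those estimates contain. When the raw transitions are available, ordinary least squares is simpler and at least as accurate asymptotically.

Our analysis assumes Gaussian noise with known covariance and a single off-policy rollout, and it does not say how long the rollout must be before the limits are accurate. Finite-sample bounds and adaptively collected rollouts remain open. So does a closed form for $r_k$, which for $k$ comparable to $n$ we have determined only up to a constant factor.

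## References

- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.
- V. Bally and L. Caramellino. On the distances between probability density functions. *Electron. J. Probab.*, 2014.
- J. Boyan. Least-squares temporal difference learning. *ICML*, 1999.
- D. Cheikhi and D. Russo. On the limited representational power of value functions and its links to statistical (in)efficiency. arXiv:2403.07136, 2024.
- M. Fazel, R. Ge, S. Kakade and M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.
- R. Gill and S. Massar. State estimation for large ensembles. *Phys. Rev. A*, 2000.
- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- B. Gravell, I. Shames and T. Summers. Approximate midpoint policy iteration for linear quadratic control. arXiv:2011.14212, 2020.
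- M. Jaderberg et al. Reinforcement learning with unsupervised auxiliary tasks. *ICLR*, 2017.
- K. Krauth, S. Tu and B. Recht. Finite-time analysis of approximate policy iteration for the linear quadratic regulator. *NeurIPS*, 2019.
- M. Lagoudakis and R. Parr. Least-squares policy iteration. *J. Mach. Learn. Res.*, 2003.
- S. Leurgans, R. Ross and R. Abel. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.*, 1993.
- H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.
- I. Nourdin and G. Poly. Convergence in total variation on Wiener chaos. *Stochastic Process. Appl.*, 2013.
- G. Pisier. Random matrices and subexponential operator spaces. *Israel J. Math.*, 2014.
- B. Recht. A tour of reinforcement learning: the view from continuous control. *Annu. Rev. Control Robot. Auton. Syst.*, 2019.
- M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. *ICML*, 2020.
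- W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*, 2019.
- R. Sutton et al. Horde: a scalable real-time architecture for learning knowledge from unsupervised sensorimotor interaction. *AAMAS*, 2011.
- S. Tu and B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator: an asymptotic viewpoint. *COLT*, 2019.
- A. Wagenmaker, M. Simchowitz and K. Jamieson. Task-optimal exploration in linear dynamical systems. *ICML*, 2021.
- G. Wasilkowski and H. Woźniakowski. Can adaption help on the average? *Numer. Math.*, 1984.
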